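\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SuL}{\mathcal{S}^{1}_{\mu,L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Convexity Approach to the Accelerated-Contracting-Nesterov Flow:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cisneros-Velarde and Bullo makes four assertions about a flow whose explicit Euler discretization is Nesterov's method. We first show that the theorem cannot be proved as stated: for every condition number $\kappa>1$, a quadratic objective refutes both the contraction rate $1/\sqrt\kappa$ and the rate for the implicit Euler method. Then we give a short proof of a corrected theorem. One classical inequality, together with the convexity of a function of one variable, proves the two true assertions at full strength and gives an accelerated rate for the implicit method. Finally, we determine the best contraction rate over all norms. In dimension at least two, the flow is contracting for every objective in the class if and only if $\kappa<17+12\sqrt2$.
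\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
An optimization flow is most useful when one argument covers both the flow and its discretizations. \citet{CB} proposed contraction as that argument for their Accelerated-Contracting-Nesterov (ACCONEST) flow. Their Theorem~4.1 concerns a $\mu$-strongly convex, $L$-smooth objective. With $s=\sqrt{\mu/L}$, it asserts that the flow contracts at rate $s$, that it converges exponentially, and that its implicit and explicit Euler discretizations converge linearly at specified rates. The last three assertions are deduced from the first.

Our aim is a simpler proof of this theorem. At full strength there is no proof, because \emph{the first and third assertions are false whenever $\mu<L$}. We therefore prove the second and fourth as stated, and we replace the first and third by true statements. The simplification comes from using convexity in place of contraction. The flow moves each point toward its image under one Nesterov step, so a convex function that decreases under that step also decreases along the flow and under both Euler methods.

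\paragraph*{Literature review}
The closest work on convergence is by \citet{Zhang}. Their generalized momentum ODE contains the ACCONEST flow after a linear change of variables, so their Theorem~1 already implies its exponential convergence, with a smaller exponent than ours. They treat the explicit method, under restrictions on the step-size, through a second, discrete energy.

The ingredients of our convergence proof are known. The Lyapunov function and its one-step decrease are the potential-function form of Nesterov's analysis \citep{Nesterov,Wilson,Bansal}; we include the proof. Passing a convex bound from one forward Euler step to other schemes is the principle of strong stability preservation \citep{GST}. Implicit schemes for related flows are analyzed with Lyapunov functions by \citet{LuoChen}.

Thresholds for contraction in weighted Euclidean norms are known for kinetic Langevin dynamics \citep{Monmarche} and for dissipative Hamiltonian systems \citep{ACD}. The rotating solution in our optimality proof is suggested by the circle criterion \citep{Khalil}. Our quadratic counterexample is the continuous counterpart of the double characteristic root of Nesterov's method, which is displayed, e.g., by \citet{PS}. That work and \citet{PT} use spiral trajectories to find exact worst-case rates of momentum methods, and our last example is of the same kind. The local argument in Theorem~\ref{th:implicit} goes back to \citet{Polyak}. We know of no earlier correction of the theorem of \citet{CB}.

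\paragraph*{Contributions}
\begin{itemize}
\item We refute the first and third assertions with an explicit solution (Proposition~\ref{prop:false}).
\item We prove a corrected theorem (Theorem~\ref{th:main}). Its three convergence statements follow from a single inequality, with no search for a metric, no Lipschitz estimate for the vector field, and no separate discrete analysis. The explicit method is covered for all step-sizes in $(0,1]$.
\item We show that the corrected contraction rate is optimal among all norms (Theorem~\ref{th:sharp}). We also show that the rate claimed for the implicit method holds under an extra hypothesis at the minimizer, and that it can otherwise fail by an exponential factor (Theorem~\ref{th:implicit}).
\end{itemize}

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:convex} gives the convexity lemma, and Section~\ref{sec:flow} gives the counterexample and the corrected theorem. Section~\ref{sec:limits} examines how far the corrections can be improved, and Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix; the whole proof of the corrected theorem is Lemma~\ref{lem:convex} and Appendix~\ref{app:main}.

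\section{Preliminaries and notation}
\label{sec:prelim}

\subsection{Notation and definitions}
We write $|\cdot|$ for the Euclidean norm and $\|z\|_P=(z^\top Pz)^{1/2}$ for $P\succ0$. The class $\SuL$ consists of the differentiable $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. The minimizer of $f\in\SuL$ is $x^*$, and
\[
\kappa=\frac L\mu,\qquad s=\frac1{\sqrt\kappa},\qquad \beta=\frac{1-s}{1+s}.
\]
A system $\dot z=F(z)$ \emph{has rate $r\in\R$ in a norm} $\|\cdot\|$ if any two solutions satisfy
\[
\|z(t)-\tilde z(t)\|\le e^{-rt}\|z(0)-\tilde z(0)\|,\qquad t\ge0.
\]
It is \emph{contracting} if this holds with $r>0$. Its explicit and implicit Euler discretizations with step-size $h>0$ are $z_{k+1}=z_k+hF(z_k)$ and $z_{k+1}=z_k+hF(z_{k+1})$.

\subsection{Review of basic results on convexity and contraction}
For $f\in\SuL$ and $u,v\in\R^n$, we have \citep[Section~2.1, in particular Theorem~2.1.12]{Nesterov}
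\begin{gather}
\tfrac\mu2|u-v|^2\le f(u)-f(v)-\ip{\nabla f(v)}{u-v}\le\tfrac L2|u-v|^2,\label{eq:quad}\\
\ip{\Delta-\mu(u-v)}{L(u-v)-\Delta}\ge0,\qquad\text{where }\Delta=\nabla f(u)-\nabla f(v).\label{eq:coco}
\end{gather}
Only Theorem~\ref{th:sharp} uses the matrix measure $\nu(A)=\lim_{t\downarrow0}(\|I+tA\|-1)/t$ of a norm. It is continuous in $A$, and $\nu(aI+bA)=a+b\,\nu(A)$ for $b\ge0$. If $A(t)$ is continuous and $\nu(A(t))\le\alpha$, then solutions of $\dot z=A(t)z$ satisfy $\|z(t)\|\le e^{\alpha t}\|z(0)\|$ for $t\geq0$ \citep{Coppel}.

\section{Convexity and stability of Euler discretizations}
\label{sec:convex}

The following lemma takes the place of the discretization theorems of \citet{CB}.

\begin{lemma}[One step controls the flow and both discretizations]
\label{lem:convex}
Let $V$ be convex and differentiable, and suppose that $V(z+F(z))\le(1-s)V(z)$. Then
\begin{enumerate}
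\item $V(z+hF(z))\le(1-hs)V(z)$ for $0\le h\le1$;
\item $\ip{\nabla V(z)}{F(z)}\le-sV(z)$;
\item $V(z-hF(z))\ge(1+hs)V(z)$ for $h\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi(h)=V(z+hF(z))$ is convex and $\varphi(1)\le(1-s)\varphi(0)$. It lies below its chord on $[0,1]$, which gives statement~1 and hence $\varphi'(0)\le-s\varphi(0)$, which is statement~2. It lies above its tangent at $0$, which gives statement~3.
\end{proof}

\section{The ACCONEST flow and its Euler discretizations}
\label{sec:flow}

For $f\in\SuL$, the ACCONEST flow is
\begin{equation}
\label{eq:flow}
\dot x=y-x-\tfrac1L\nabla f(y),\qquad
\dot y=\beta(y-x)-\tfrac{1+\beta}L\nabla f(y).
\end{equation}
For $\gamma>1$, let
\[
P_\gamma=\begin{bmatrix}\gamma/(1+s)&-1\\-1&1+s\end{bmatrix}\otimes I_n .
\]
In this notation, Theorem~4.1 of \citet{CB} makes the following claims, where $1<\gamma\le1+1/\kappa$ and $C$ may depend on the initial condition.
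\begin{enumerate}[label=(C\arabic*)]
\item The flow has rate $s$ in $\|\cdot\|_{P_\gamma}$.
\item The flow converges globally and exponentially to $(x^*,x^*)$.
\item The implicit method with step-size $h$ satisfies $f(x_k)-f(x^*)\le C(1+hs)^{-2k}$.
\item The explicit method satisfies $f(x_k)-f(x^*)\le C(1-h^*s)^k$ for the step-size
\[
h^*=\frac{s}{7+5\beta+6\beta^2}\,\frac{\lambda_{\min}(P_\gamma)}{\lambda_{\max}(P_\gamma)}\le\frac17 .
\]
\end{enumerate}
If $\kappa=1$, the flow is $\dot x=x^*-x$, $\dot y=x^*-y$, and all four claims are immediate. From now on $\kappa>1$, so that $0<s<1$.

In all proofs we replace $f$ by $(f(x^*+\cdot)-f(x^*))/L$. Thus $L=1$, $\mu=s^2$, $x^*=0$ and $f(0)=0$. We use the state $z=(x,w)$ with $w=(1+s)y-x$; this linear change of variables commutes with both Euler methods. With $g=\nabla f(y)$, the flow $\dot z=F(z)$ reads
\begin{equation}
\label{eq:xw}
\dot x=y-x-g,\qquad \dot w=-sw+s^2y-g .
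\end{equation}

\begin{proposition}[Claims (C1) and (C3) are false]
\label{prop:false}
Let $\kappa>1$ and $f(y)=\frac\mu2|y|^2$. The flow does not have rate $s$ in any norm, and (C3) fails for every $h>0$.
\end{proposition}
\begin{proof}
Here $g=s^2y$, so \eqref{eq:xw} is the Jordan block $\dot x=-sx+(1-s)w$, $\dot w=-sw$. Start from $x=0$ and $w=w_0\ne0$. The flow and the implicit method give
\[
x(t)=(1-s)\,t\,e^{-st}\,w_0,\qquad x_k=(1-s)\,kh\,(1+hs)^{-k-1}\,w_0 .
\]
Hence $e^{st}|x(t)|$ and $(1+hs)^{2k}f(x_k)$ are unbounded, although $0$ is an equilibrium.
\end{proof}

\begin{remark}[About the counterexample]
The constants $\mu$ and $L$ can both be made tight: take $f(y)=\frac12(\mu y_1^2+Ly_2^2)$ and $w_0$ on the first axis. The proof in Appendix~C of \citet{CB} bounds a cross term involving the gradient by Young's inequality, and multiplies that bound by a coefficient denoted there by $a+b(\beta+1)$. For the matrix finally chosen, this coefficient equals $(\gamma-2)/(1+s)<0$, so the step is invalid.
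\end{remark}

We now state the corrected theorem. In the original variables, define
\[
V=f(x)-f(x^*)+\tfrac L2\,\big|(1+s)(y-x^*)-(x-x^*)\big|^2 .
\]
Then $V\ge f(x)-f(x^*)$. By \eqref{eq:quad}, $V$ also lies between two positive multiples of $|x-x^*|^2+|y-x^*|^2$. We write $V(t)$ and $V_k$ for its values along the flow and along the iterates.

\begin{theorem}[Corrected analysis of the ACCONEST flow and its discretizations]
\label{th:main}
Let $f\in\SuL$ with $\kappa>1$.
\begin{enumerate}
\item For every $\gamma>1$, with $c=\sqrt{\gamma-1}$, the flow has rate
\[
s-(1-s)\max\Big\{\frac c2,\ \frac1{2c}-1\Big\}
\]
in $\|\cdot\|_{P_\gamma}$. The best choice is $\gamma=4-2\sqrt2$, which gives the rate
\[
r_*=s-\frac{\sqrt2-1}{2}\,(1-s).
\]
We have $r_*>0$ if and only if $\kappa<17+12\sqrt2\approx33.97$.
\item The flow satisfies $V(t)\le e^{-st}V(0)$. In particular, (C2) holds.
\item For every $h>0$, the implicit method is well defined and $V_k\le(1+hs)^{-k}V_0$.
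\item For every $0<h\le1$, the explicit method satisfies $V_k\le(1-hs)^kV_0$. In particular, (C4) holds with $C=V_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Rate-matching and acceleration]
Statements~2--4 hold for every $\kappa$ and do not use statement~1. They share the accelerated constant $s$, and statement~4 includes Nesterov's method at $h=1$. Statements~1 and~3 are weaker than (C1) and (C3), as they must be by Proposition~\ref{prop:false}.
\end{remark}

\section{Limits on contraction and on the implicit Euler rate}
\label{sec:limits}

Proposition~\ref{prop:false} alone would still allow every contraction rate below $s$. The next result shows that the loss in statement~1 of Theorem~\ref{th:main} is unavoidable, even with a non-Euclidean norm adapted to the objective.

\begin{theorem}[Optimality of the contraction rate]
\label{th:sharp}
Let $n\ge2$ and $\kappa>1$, and consider the function in $\SuL$ given by
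\[
f(y)=\tfrac\mu2|y|^2+\tfrac{L-\mu}2\max\{|y|-1,0\}^2 .
\]
If its ACCONEST flow has rate $r$ in some norm, then $r\le r_*$. In particular, for $\kappa\ge17+12\sqrt2$ this flow is not contracting in any norm.
\end{theorem}

We next ask for which $r>0$ the implicit method satisfies a bound of the form claimed in (C3):
\begin{equation}
\label{eq:form}
f(x_k)-f(x^*)\le C(1+hr)^{-2k},\qquad k\ge0 .
\end{equation}

\begin{theorem}[What remains of claim (C3)]
\label{th:implicit}
Let $\kappa>1$ and $h>0$.
\begin{enumerate}
\item For every $f\in\SuL$, the bound \eqref{eq:form} holds with $r=s/2$ and $C=V_0$.
\item If $\nabla f$ is differentiable at $x^*$, then \eqref{eq:form} holds for every $r<s$. If also $\nabla^2f(x^*)\succ\mu I$, it holds for $r=s$. Here $C$ depends on $f$, $h$, $r$ and the initial condition.
\item For $n=2$, there are $f\in\SuL$, an initial condition, $r\in(0,s)$ and $C'>0$ such that $f(x_k)-f(x^*)\ge C'(1+hr)^{-2k}$ for all $k$. Thus no polynomial factor in $k$ repairs (C3).
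\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{sec:concl}

The convergence of the ACCONEST flow and of both Euler discretizations follows from one Nesterov step and convexity. Contraction cannot explain this convergence in general, since it can fail in every norm once $\kappa\ge17+12\sqrt2$.

We have not determined the best $r$ for which \eqref{eq:form} holds on the whole class. Theorem~\ref{th:implicit} places it in $[s/2,s)$, and the methods of \citet{PS} may identify it. The time-varying results of \citet{CB} also rely on the contraction rate $s$, and they need a new analysis.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

We first prove statements~2--4. In the coordinates \eqref{eq:xw}, $V(z)=f(x)+\frac12|w|^2$, which is convex. Set
\[
m=y-(1-s)x=(1-s)w+s\,(sy),
\]
so that $z+F(z)=(y-g,\,m-g)$. Then
\begin{align*}
V(z+F(z))&\le f(y)-\ip gm+\tfrac12|m|^2,\\
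f(y)-\ip gm&=(1-s)\big[f(y)+\ip g{x-y}\big]+s\big[f(y)-\ip gy\big]\le(1-s)f(x)-\tfrac{s^3}2|y|^2,\\
\tfrac12|m|^2&\le\tfrac{1-s}2|w|^2+\tfrac{s^3}2|y|^2 .
\end{align*}
The first line uses $f(y-g)\le f(y)-\frac12|g|^2$, the upper bound in \eqref{eq:quad}. The second uses the lower bound in \eqref{eq:quad} for the pairs $(x,y)$ and $(0,y)$. The third is the convexity of $|\cdot|^2$. Adding the three lines gives
\[
V(z+F(z))\le(1-s)V(z).
\]
Lemma~\ref{lem:convex} now gives statement~4, statement~2, and, at $z=z_{k+1}$, the bound in statement~3.

To see that the implicit step is well defined, eliminate $x_{k+1}$ from the discretization of \eqref{eq:flow}. With $\tau=h\beta/(1+h)\in(0,1)$, this leaves
\[
(1-\tau)\,y_{k+1}+h(1+\beta-\tau)\nabla f(y_{k+1})=y_k-\tau x_k .
\]
This is the stationarity condition of a strongly convex function, so it has exactly one solution.

We now prove statement~1. Let $z,x,y,w,g$ denote differences between two solutions. By \eqref{eq:coco}, the vector $u=(g-s^2y)/(1-s^2)$ satisfies $|u|^2\le\ip uy$. Hence $u=Hy$ with $0\preceq H\preceq I$: take $H=uu^\top/\ip uy$, or $H=0$ if $u=0$. Since $(1+s)y=x+w$, equation \eqref{eq:xw} becomes
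\begin{equation}
\label{eq:N}
\dot z=-sz+(1-s)N_Hz,\qquad N_H(x,w)=\big(w-H(x+w),\,-H(x+w)\big).
\end{equation}
For $M\succeq0$, put $Q_M=c^2x^\top Mx+w^\top Mw$, so that $2c\,|x^\top Mw|\le Q_M$. Expanding the square gives $Q_I=(1+s)\|(x,y)\|_{P_\gamma}^2$. By \eqref{eq:N},
\begin{align*}
\tfrac12\dot Q_I+sQ_I&=(1-s)\big[c^2x^\top(I-H)w-x^\top Hw-Q_H\big]\\
&\le(1-s)\Big[\frac c2\,Q_{I-H}+\Big(\frac1{2c}-1\Big)Q_H\Big].
\end{align*}
As $Q_{I-H}$ and $Q_H$ are nonnegative with sum $Q_I$, the stated rate follows. One coefficient increases with $c$, the other decreases, and they agree at $c=\sqrt2-1$. This gives $\gamma=4-2\sqrt2$ and the rate $r_*$. Finally, $r_*>0$ means $s>3-2\sqrt2$, that is, $\kappa<17+12\sqrt2$. \qed

\section{Proof of Theorem~\ref{th:sharp}}

The function $\frac12\max\{|y|-1,0\}^2$ is half the squared distance to the unit ball. It is convex and $1$-smooth, so $f\in\SuL$. For $|y|>1$ its Hessian is $H=I-(I-\Pi)/|y|$, where $\Pi$ is the orthogonal projection onto $\R y$. At such points $DF=-sI+(1-s)N_H$.

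Suppose that the flow has rate $r$ in a norm with matrix measure $\nu$. At these points, the derivative of the time-$t$ map is $I+tDF+o(t)$ and has norm at most $e^{-rt}$. Hence $\nu(DF)\le-r$. Letting $|y|\downarrow1$ along each ray, we obtain
\begin{equation}
\label{eq:nu}
\nu(N_\Pi)\le\frac{s-r}{1-s}\qquad\text{for every orthogonal projection $\Pi$ of rank one.}
\end{equation}
Identify a plane in $\R^n$ with $\C$. For $p,u\in\C$ and a real-linear map $H$, the definition of $N_H$ gives
\begin{equation}
\label{eq:eig}
z=\big((1+p)u,\,pu\big)\quad\text{and}\quad H\big((1+2p)u\big)=-p^2u\quad\Longrightarrow\quad N_Hz=pz .
\end{equation}
Take $p=(\sqrt2-1+i)/2$ and $u=e^{pt}$. Since $\arg p=3\pi/8$ and $\arg(1+p)=\pi/8$, the decomposition
\[
(1+2p)u=-p^2u+(1+p)^2u
\]
is orthogonal. So \eqref{eq:eig} applies when $H$ is the orthogonal projection $\Pi(t)$ onto the line $\R p^2u$, and $z(t)$ solves $\dot z=N_{\Pi(t)}z$. Its Euclidean length is a positive multiple of $e^{t\Re p}$. By \eqref{eq:nu}, Coppel's bound and the equivalence of norms, $\Re p\le(s-r)/(1-s)$. This is $r\le r_*$. \qed

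\section{Proof of Theorem~\ref{th:implicit}}

We first prove statement~1. Write $F(z)=(\dot x,\dot w)$ and $d=y-x$. Then $w=d+sy$, $\dot x=d-g$ and $\dot w=-sd-g$. By \eqref{eq:quad},
\[
f(x)\le f(y)-\ip gd+\tfrac12|d|^2,\qquad f(y)\le\ip gy-\tfrac{s^2}2|y|^2,
\]
and therefore $V(z)\le\ip{\dot x}d-\ip{\dot w}y$. Let $R=s|\dot x|+|\dot w|$. The identities $(1+s)d=\dot x-\dot w$ and $(1+s)g=-s\dot x-\dot w$ give $s|d|\le R$ and $s^2|y|\le|g|\le R$. Hence
\[
s^2V(z)\le R^2\le2\big(s^2|\dot x|^2+|\dot w|^2\big).
\]
Strong convexity and statement~2 of Lemma~\ref{lem:convex} now give
\[
V(z-hF(z))\ge(1+hs)V(z)+\tfrac{h^2}2\big(s^2|\dot x|^2+|\dot w|^2\big)\ge\big(1+\tfrac{hs}2\big)^2V(z).
\]
Taking $z=z_{k+1}$ proves statement~1.

For statement~2, write $\nabla^2f(0)=s^2I+(1-s^2)H$ with $0\preceq H\preceq I$, so that $J=DF(0)=-sI+(1-s)N_H$. Each eigenvalue $\delta$ of $H$ gives a $2\times2$ block of $N_H$ with trace $-2\delta$ and determinant $\delta$. The eigenvalues of this block are $-\delta\pm i\sqrt{\delta-\delta^2}$. Fix $r$ with
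\[
0<r<s+(1-s)\lambda_{\min}(H).
\]
Then $(I-hJ)^{-1}$ has spectral radius below $(1+hr)^{-1}$, and so its operator norm is below $(1+hr)^{-1}$ in a suitable norm. By Theorem~\ref{th:main}, $z_k\to0$, so $z_k=(I-hJ)z_{k+1}+o(\|z_{k+1}\|)$. It follows that $\|z_k\|\ge(1+hr)\|z_{k+1}\|$ for all large $k$. Since $f(x)\le\frac12|x|^2$, we obtain \eqref{eq:form}. The value $r=s$ is allowed when $H\succ0$.

For statement~3, identify $\R^2$ with $\C$. For small $\varepsilon>0$, set
\[
p=\varepsilon(1+2i),\qquad\delta=-\frac{p^2}{1+2p}=\varepsilon^2(3-4i)+O(\varepsilon^3),\qquad\zeta=1+hs-h(1-s)p .
\]
Then $1<|\zeta|<1+hs$, and $a=\arg\zeta/\log|\zeta|$ is $O(\varepsilon)$. Define $\psi(0)=0$ and, for $y\ne0$,
\[
\psi(y)=\tfrac12\ip Y{MY},\qquad Y=|y|^{-ia}y,\qquad
M=\begin{bmatrix}\Re\delta+a\Im\delta&\Im\delta\\\Im\delta&6\varepsilon^2\end{bmatrix}.
\]
For $\lambda=e^{(1+ia)t}$ with $t\in\R$, we have $\psi(\lambda y)=|\lambda|^2\psi(y)$. Hence $\nabla\psi(\lambda y)=\lambda\nabla\psi(y)$, and the Hessians at $y$ and $\lambda y$ have the same eigenvalues. In particular, $\psi$ is $C^1$ on the plane and $\nabla\psi(0)=0$. As $\varepsilon\to0$,
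\[
\varepsilon^{-2}\nabla^2\psi\to\begin{bmatrix}3&-4\\-4&6\end{bmatrix}\succ0\qquad\text{uniformly on the unit circle.}
\]
So for small $\varepsilon$ we have $0\prec\nabla^2\psi\preceq I$ away from the origin. Thus $\psi$ is convex and $1$-smooth, and $f=\frac{s^2}2|\cdot|^2+(1-s^2)\psi$ belongs to the class.

At $y=1$ we have $dY=dy-ia\Re(dy)$, which gives $\nabla\psi(1)=\delta$. Each $y_k=\zeta^{-k}$ has the form $e^{(1+ia)t}$, so $\nabla\psi(y_k)=\delta y_k$. Put
\[
u_k=\frac{1+s}{1+2p}\,\zeta^{-k},\qquad z_k=\big((1+p)u_k,\,pu_k\big).
\]
The $y$-variable of $z_k$ is $y_k$, so $F(z_k)=-sz_k+(1-s)N_Hz_k$, where $H$ is multiplication by $\delta$. By \eqref{eq:eig}, $N_Hz_k=pz_k$. Hence $z_{k+1}-hF(z_{k+1})=\zeta z_{k+1}=z_k$, and $(z_k)$ is the implicit Euler sequence from $z_0$. Finally, $f(x_k)\ge\frac{s^2}2|x_k|^2=C'|\zeta|^{-2k}$ with $C'>0$, and $|\zeta|=1+hr$ for some $r\in(0,s)$. \qed

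\end{document}
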